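# A Computational Limit on Regression-Enhanced Estimation of the Density of a Response Variable in the Presence of Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model can make the density of a response much easier to estimate. We ask whether a fast algorithm can obtain all of this gain. Suppose there are $N$ complete cases, $J=\lfloor N^\gamma\rfloor$ covariates with $0<\gamma<1$, and any number $M$ of additional covariate observations. Let the response density have Sobolev smoothness $\beta\ge2$, and put $D=\sqrt{N/J}$. Up to logarithmic factors, the minimax mean integrated square error is $N^{-1}+(ND)^{-2\beta/(2\beta+1)}$, and the rate $N^{-1}+\min\{D^{-2\beta},(N\sqrt D)^{-2\beta/(2\beta+1)}\}$ is attainable in polynomial time. We prove that any polynomial-time estimator that improves on the second rate by a power of $N$ can be used to find planted cliques below the square-root threshold. Under the planted clique conjecture, this determines the optimal polynomial-time exponent for every $\gamma$. It equals the minimax exponent if and only if $\gamma\le1-1/\beta$.

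## 1. Introduction

Kernel estimators [1, 2] recover a density $f_Y$ of Sobolev smoothness $\beta$ from $N$ observations with mean integrated square error (MISE) of order $N^{-2\beta/(2\beta+1)}$. Faster rates are possible when
$$Y=m(X)+\varepsilon$$
with $\varepsilon$ independent of an observed covariate vector $X$, because $f_Y$ is then a convolution.

Frees [3] observed that densities of functions of several independent variables can be estimated at the parametric rate. Müller [4], Støve and Tjøstheim [5], Escanciano and Jacho-Chávez [6], and Li and Tu [7] obtained this rate for regression responses. Schick and Wefelmeyer [8] constructed an efficient estimator.

Fitzpatrick, Loughman and Flitcroft [9] took $m(x)=x^T\alpha$ and allowed $M$ additional observations of the $J$ covariates. With $L=N+M$, the ordinary least squares (OLS) estimator $\hat\alpha$, its residuals $\hat\varepsilon_j$, and a Gaussian kernel $K$, their estimator is
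$$\hat f^{MR}(y)=\frac1{hNL}\sum_{i=1}^L\sum_{j=1}^N K\Big(\frac{y-X_i^T\hat\alpha-\hat\varepsilon_j}{h}\Big).\tag{1}$$
They emphasize two advantages. Its mean square error is $O(N^{-1})$ for every fixed $J$, and a Fast Gauss Transform evaluates it quickly.

This raises the question studied here. *As the number of covariates grows, can an estimator of $f_Y$ remain both as accurate as possible and fast?* One would expect so, since the target is a smooth function of one variable, no sparsity is assumed, and the regression can be fitted by OLS. Under the planted clique conjecture, the answer is no.

Put $D=\sqrt{N/J}$ and
$$R_{\rm stat}=\frac1N+(ND)^{-\frac{2\beta}{2\beta+1}},\qquad R_{\rm poly}=\frac1N+\min\Big\{D^{-2\beta},\,(N\sqrt D)^{-\frac{2\beta}{2\beta+1}}\Big\}.$$
Ignoring logarithmic factors, our contributions are the following.

1. We construct polynomial-time estimators with MISE $R_{\rm poly}$. By comparison, the worst-case MISE of (1) is at least of order $(J/N)^2$, for every bandwidth and every $M$.
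2. Our main result, Theorem 5.4, turns any polynomial-time estimator that beats $R_{\rm poly}$ by a power of $N$ into an algorithm for the planted clique problem.
3. We show that the barrier is computational, since without a time limit the optimal rate is $R_{\rm stat}$.

When $J$ is large, the covariates therefore multiply the effective sample size by $D$, but only a factor $\sqrt D$ is available in polynomial time. For $\beta=2$, the smoothness behind the bandwidth formula in [9], the rates are as follows.

| Number of covariates | Minimax MISE | Polynomial-time MISE |
|---|---|---|
| $J\le N^{1/2}$ | $N^{-1}$ | $N^{-1}$ |
| $N^{1/2}<J\le N^{5/9}$ | $J^{2/5}N^{-6/5}$ | $J^2N^{-2}$ |
| $N^{5/9}<J<N$ | $J^{2/5}N^{-6/5}$ | $J^{1/5}N^{-1}$ |

To see where the gap comes from, regard $E[e^{\mathrm i s\,m(X)+\mathrm i t\varepsilon}]$ as a matrix indexed by $(s,t)$. It has rank one, and its diagonal is the characteristic function of $Y$. Using fitted values and residuals changes the phase by $s-t$ times the fitting error, which is of order $1/D$. The data therefore reveal the band $|s-t|\lesssim D$, however large $s$ and $t$ are.

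A convolution estimator uses the entries $(t,0)$ and $(0,t)$, which leave this band at high frequencies. There one must estimate the diagonal of a noisy low-rank $D\times D$ matrix. A set of $k$ diagonal entries near the noise level is visible only through the $k\times k$ submatrix that it generates, and spectral methods see that submatrix only when $k\gtrsim\sqrt D$.

Several ingredients come from earlier work. Mammen [10] showed that the residual distribution is appreciably biased when $J^2/N\to\infty$, which is the effect behind our bound for (1). Our bias correction is the sample-split Taylor expansion of Koltchinskii and Li [11], taken to growing order. Planted clique reductions for sparse principal components and submatrix detection are due to Berthet and Rigollet [12] and Ma and Wu [13]. We use the rejection kernels, Gaussian cloning and diagonal embedding of Brennan, Bresler and Huleihel [14, 15], and a noise-completion step as in Brennan and Bresler [16].

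Recent computational barriers in linear regression [17, 18] concern the coefficients under contaminated or non-Gaussian noise. We know of no earlier computational lower bound for the response density. The main new step is Proposition 5.1, which converts Gaussian matrices with hidden submatrices into regression data with independent errors.

Section 2 defines the estimators, Section 3 bounds their risks, and Section 4 selects bandwidths. Section 5 contains the lower bounds, and Section 6 concludes. Appendix A collects auxiliary estimates, and Appendix B proves Proposition 5.1.

## 2. Regression-enhanced density estimators

We observe i.i.d. complete cases $\{(Y_i,X_i)\}_{i=1}^N$ from $Y=X^T\alpha+\varepsilon$, and $M\ge0$ further independent copies of $X$. The vector $X$ consists of an intercept and $J=\lfloor N^\gamma\rfloor$ covariates, where $\gamma\in(0,1)$ is fixed. Write $m(x)=x^T\alpha$ and $m=m(X)$, and let $\varphi_m,\varphi_\varepsilon,\varphi_Y$ denote characteristic functions. Set
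$$\ell=\lceil\log N\rceil,\quad W=\lfloor D/\ell^4\rfloor,\quad T=\pi\ell^2,\quad t_j=j/\ell^2,\quad\lambda=\ell^5/\sqrt N.$$

The bandwidth always satisfies $N^{-1}\le h\le N^{-c}$ for a fixed $c>0$. Each method below gives estimates $z_j$ of $\varphi_Y(t_j)$ for $0<t_j\le1/h$. We project these onto the unit disc, put $z_0=1$ and $z_{-j}=\bar z_j$, and return
$$\hat f(y)=\frac{\mathbf 1\{|y|\le T\}}{2T}\sum_j\chi(ht_j)z_je^{-\mathrm it_jy}.\tag{2}$$
Here $\chi:\mathbb R\to[0,1]$ is smooth and even, equals one on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$.

**Corrected convolution estimator.** Split each half of the complete cases into $\ell+2$ nearly equal parts. Within a half, let $\hat m_0,\dots,\hat m_\ell$ be the OLS fits on the first $\ell+1$ parts, and define
$$G_t(x)=e^{\mathrm it\hat m_0(x)}\sum_{k=0}^{\ell}\frac{(\mathrm it)^k}{k!}\prod_{l=1}^k\big(\hat m_l(x)-\hat m_0(x)\big).$$
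In the first half, let $\hat\varphi_m(t)$ be the average of $G_t(X_i)$ over the last part. Additional covariate observations may be included in this average. In the second half, let $\hat\varphi_\varepsilon(t)$ be the average of $e^{\mathrm itY_i}G_{-t}(X_i)$ over the last part. Take $z_j=\hat\varphi_m(t_j)\hat\varphi_\varepsilon(t_j)$.

For the other two estimators, fit $\hat m$ by OLS on the first half. On the second half put $\hat\varepsilon_i=Y_i-\hat m(X_i)$, and let $\hat A_{jk}$ be the average of
$$\exp\{\mathrm it_j\hat m(X_i)+\mathrm it_k\hat\varepsilon_i\}.$$
Divide $\{j:0<t_j\le1/h\}$ into blocks $I$ of $W$ consecutive indices, the last possibly shorter. For $S\subseteq I$, let $\tilde A^S$ be the singular value decomposition of $\hat A_S=(\hat A_{jk})_{j,k\in S}$, truncated to rank at most $\ell$.

**Spectral estimator.** For $j\in I$, let $z_j$ be the point of the disc $\{z:|z-\hat A_{jj}|\le\lambda\}$ nearest to $\tilde A^I_{jj}$.

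**Exhaustive estimator.** On each block $I$, take the solution of least norm of
$$\sum_{j\in S}|z_j-\tilde A^S_{jj}|\le\lambda\sqrt{|S|}\qquad\text{for all }S\subseteq I,\tag{3}$$
or zero if there is no solution.

### 2.1. Notation

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C\ell^Cb$. Constants do not depend on $N$, $M$ or the distribution within the class below, and $N$ is large. A quantity is *negligible* if it is uniformly $O(N^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The symbols $E_X$ and $P_X$ integrate over a fresh covariate vector only. The matrix norm $\|\cdot\|$ is the operator norm.

### 2.2. Assumptions

Fix $\beta\ge2$ and a constant $B$ that is sufficiently large in terms of $\beta$. Let $\mathcal P$ be the class of models satisfying the following conditions.

**(A)** The error is independent of $X$, $E\varepsilon=0$, $Ee^{|\varepsilon|/B}\le2$, and $Ee^{|m|/B}\le2$.

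**(B)** The eigenvalues of $\Sigma=E[XX^T]$ lie in $[N^{-B},N^B]$, and $X^T\Sigma^{-1}X\le BJ$ almost surely.

**(C)** Both $m$ and $\varepsilon$ have densities bounded by $B$. The error density is absolutely continuous with $\|f_\varepsilon'\|_2\le B$.

**(D)** $\int|t|^{2\beta}|\varphi_Y(t)|^2dt\le B$.

Assumption (B) is the usual bounded leverage condition, and it allows dummy variables for balanced factors. Its eigenvalue bound serves only to control numerical precision. Define
$$\mathcal R(\hat f)=\sup_{\mathcal P}E\|\hat f-f_Y\|_2^2.$$

A *polynomial-time estimator* is a randomized algorithm that runs in time $N^{O(1)}$ on data given to polynomially many digits. It returns values on a regular grid of target points, which we read as a step function. The corrected convolution and spectral estimators are of this type, since tabulating (2) with mesh $N^{-4}$ does not affect the rates. In computational statements, $\beta$ and $\gamma$ are rational.

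## 3. Theoretical Analysis

We first show that every block of $\hat A$ is close to a low-rank matrix with the correct diagonal.

**Lemma 3.1.** *Suppose $D\le N^{1/3}$. W.o.p., for every block $I$ there is a matrix $R$ of rank at most $\ell$ such that $R_{jj}-\varphi_Y(t_j)$ is negligible for $j\in I$, and*
$$\|(\hat A-R)_S\|\lesssim\ell^3\sqrt{|S|/N}\qquad\text{for all }S\subseteq I.$$

*Proof.* Let $\Delta=\hat m-m$ and $\mathcal G=\{x:W|\Delta(x)|\le1\}$. By Lemma A.1 with $p=\ell^2$ and Markov's inequality, $P_X(\mathcal G^c)\le e^{-\ell^2/2}$ w.o.p. Condition on a first half for which this holds.

Let $t_*$ be the smallest frequency in $I$, so that $0\le t_k-t_*\le W$ on $I$. The mean of $\hat A_{jk}$ is
$$A_{jk}=\varphi_\varepsilon(t_k)\,E_X\big[e^{\mathrm it_jm+\mathrm i(t_j-t_*)\Delta}\,e^{-\mathrm i(t_k-t_*)\Delta}\big].$$
In particular, $A_{jj}=\varphi_Y(t_j)$. Restrict the expectation to $\mathcal G$, and replace the last exponential by the first $\ell$ terms of its Taylor series. Each term is a function of $j$ times a function of $k$. The resulting matrix $R$ thus has rank at most $\ell$, and $|A_{jk}-R_{jk}|\le P_X(\mathcal G^c)+1/\ell!$ is negligible.

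Now let $|S|=s$, and take unit vectors $p,q\in\mathbb C^S$. Write $F_p(z)=\sum_jp_je^{\mathrm it_jz}$. Then $p^T\hat A_Sq$ is an average of independent copies of $F_p(m+\Delta)F_q(\varepsilon-\Delta)$, which is bounded by $s$.

Lemma A.2 gives $E|F_q(\varepsilon-\Delta(x))|^2\lesssim\ell^2$ for every $x$. On $\mathcal G$,
$$|F_p(m+\Delta)|\le\sum_{r\ge0}\frac1{r!}\Big|\sum_jp_j\Big(\frac{t_j-t_*}W\Big)^re^{\mathrm it_jm}\Big|,$$
so the same lemma gives $E_X|F_p(m+\Delta)|^2\lesssim\ell^2$. The summands therefore have variance $O(\ell^4)$. By Bernstein's inequality, with probability at least $1-4e^{-s\ell^2}$,
$$|p^T(\hat A-A)_Sq|\lesssim\ell^3\sqrt{s/N}+\ell^2s^2/N\lesssim\ell^3\sqrt{s/N},$$
where we used $s^3\le N$.

The operator norm is at most twice the maximum over a pair of $\frac14$-nets of the unit sphere, each of size at most $9^{2s}$. A union bound over the nets, the at most $W^s$ sets, the sizes $s$ and the blocks completes the proof. ∎

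**Theorem 3.2.** *Under (A)–(D), if $D\le N^{1/3}$, then*
$$\mathcal R(\hat f^{\rm spec})\lessapprox h^{2\beta}+\Big(1+\frac1{hD}\Big)\frac{\sqrt D}N,\qquad\mathcal R(\hat f^{\rm exh})\lessapprox h^{2\beta}+\Big(1+\frac1{hD}\Big)\frac1N.$$

*Proof.* Since $|z_j|\le1$ after projection, we may work on the event of Lemma 3.1. The matrix $\tilde A^S-R_S$ has rank at most $2\ell$ and norm at most $2\|(\hat A-R)_S\|$. The sum of the moduli of its diagonal entries is at most its nuclear norm, which is $O(\ell^4\sqrt{|S|/N})$. Hence the true values $\varphi_Y(t_j)$ satisfy (3). Put $e_j=z_j-\varphi_Y(t_j)$.

For the spectral estimator, (3) with $S=\{j\}$ shows that the disc contains $\varphi_Y(t_j)$. Thus $|e_j|\le\min\{2\lambda,|\tilde A^I_{jj}-\varphi_Y(t_j)|\}$. Taking $S=I$ gives $\sum_{j\in I}|e_j|^2\le2\lambda^2\sqrt W$.

For the exhaustive estimator, $\sum_{j\in S}|e_j|\le2\lambda\sqrt{|S|}$ for every $S\subseteq I$. The $s$-th largest error is therefore at most $2\lambda/\sqrt s$, and $\sum_{j\in I}|e_j|^2\le4\lambda^2(1+\log W)$.

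There are $\lessapprox1+1/(hD)$ blocks, so both claims follow from Lemma A.3. ∎

At low frequencies the factor $\sqrt D$ can be avoided.

**Theorem 3.3.** *Under (A)–(D), if $1/h\le\min\{W,N^{1/4}\}$, the corrected convolution estimator satisfies $\mathcal R(\hat f^{\rm conv})\lessapprox h^{2\beta}+N^{-1}$.*

*Proof.* Condition on the covariates used for the fits, and assume that the conclusions of Lemma A.1 hold for each fit. Put $\Delta_l=\hat m_l-m$. For $|t|\le W$ and $p\le2\ell+2$, we have $\|t\Delta_l(x)\|_{L^p}\le\frac12$. Hölder's inequality gives $\|G_t(x)\|_{L^2}\le e$.

The function $G_t$ is affine in each of $\Delta_1,\dots,\Delta_\ell$. Setting these to zero one at a time yields
$$G_t=e^{\mathrm itm}e^{\mathrm it\Delta_0}\sum_{k=0}^\ell\frac{(-\mathrm it\Delta_0)^k}{k!}+\sum_{l=1}^\ell\mathrm it\Delta_lH_l,$$
where $H_l$ is independent of part $l$ and $\|H_l(x)\|_{L^2}\le e$. The first term differs from $e^{\mathrm itm}$ by at most $1/(\ell+1)!$ in $L^2$.

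For a fixed function $F$ with $|F|\le1$, apply (A.1) to $FH_l$, conditionally on the other parts. This gives $E|E_X[FH_l\Delta_l]|^2\lessapprox1/N$, and hence
$$E\big|E_X[F(G_t-e^{\mathrm itm})]\big|^2\lessapprox t^2/N+\text{negligible}.$$
Use this with $F=1$, and with $(t,F)$ replaced by $(-t,e^{\mathrm itm})$. Adding the sampling variance of the last part, we obtain
$$E|\hat\varphi_m-\varphi_m|^2\lessapprox\frac{1+t^2}N,\qquad E|\hat\varphi_\varepsilon-\varphi_\varepsilon|^2\lessapprox\frac{1+t^2|\varphi_\varepsilon|^2}N.$$
The two halves are independent and $t^2\le\sqrt N$, so
$$E|z_j-\varphi_Y(t_j)|^2\lessapprox\frac{|\varphi_m(t_j)|^2+(1+t_j^2)|\varphi_\varepsilon(t_j)|^2}N+\frac{1+t_j^2}{N^2}.$$
By Lemma A.2, the sum over $j$ is $\lessapprox N^{-1}+h^{-3}N^{-2}\lesssim N^{-1}$. Now apply Lemma A.3. ∎

The original estimator loses the parametric rate once $J$ exceeds $\sqrt N$. This does not conflict with [9], where $J$ is fixed.

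**Proposition 3.4.** *For every $M$ and every bandwidth, even a data-dependent one, $\mathcal R(\hat f^{MR})\gtrsim(J/N)^2$.*

*Proof.* Take independent covariates uniform on $[-1,1]$, let $m$ be the first of them, and let $\varphi_\varepsilon(t)=e^{-t^2/2-\mathrm it}/(1-\mathrm it)$. This model belongs to $\mathcal P$.

The Fourier transform of (1) is a real multiple of
$$P(t)=\frac1{NL}\sum_{i,j}e^{\mathrm it(X_i^T\hat\alpha+\hat\varepsilon_j)}.$$
Since $|P|\le1$, its distance from $\varphi_Y(t)$ is at least $|\operatorname{Im}(P\bar\varphi_Y)(t)|$.

Let $H_{ik}=X_i^T(\sum_{r\le N}X_rX_r^T)^{-1}X_k$. On the event in Lemma A.1, both $|H_{ik}|$ and $\sum_{k\le N}H_{ik}^2$ are $O(J/N)$. We have
$$X_i^T\hat\alpha+\hat\varepsilon_j=m(X_i)+\varepsilon_j+\sum_{k\le N}(H_{ik}-H_{jk})\varepsilon_k.$$
For $t\in[1,2]$, the conditional mean of the $(i,j)$ summand of $P$ given the covariates is therefore
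$$e^{\mathrm itm(X_i)}\big[(1-q_{ij})\varphi_\varepsilon(t)+t(H_{ij}-H_{jj})\varphi_\varepsilon'(t)\big]+O(J^2/N^2),$$
where $q_{ij}=\frac12t^2E[\varepsilon^2]\sum_{k\ne j}(H_{ik}-H_{jk})^2$ is real.

Reversing the signs of all non-intercept covariates preserves their law, the event and $H$. So $e^{\mathrm itm(X_i)}$ may be replaced by $\cos(tm(X_i))$ under the expectation. Since $\sum_jH_{ij}=1$ and $\sum_jH_{jj}=J+1$,
$$E\operatorname{Im}(P\bar\varphi_Y)=-\frac JN\,t\,\varphi_m^2\operatorname{Im}(\varphi_\varepsilon'\bar\varphi_\varepsilon)+O(J^2/N^2).$$
Here $\varphi_m=\sin t/t$ and $\operatorname{Im}(\varphi_\varepsilon'\bar\varphi_\varepsilon)=-|\varphi_\varepsilon|^2t^2/(1+t^2)$, and neither vanishes on $[1,2]$. Jensen's inequality and Plancherel's theorem give the result. ∎

## 4. Bandwidth Selection and Convergence of the MISE with respect to $N$ and $J$

**Theorem 4.1.** *Under (A)–(D), for every $\gamma\in(0,1)$ and $M\ge0$, there is a polynomial-time estimator with $\mathcal R\lessapprox R_{\rm poly}$, and an estimator with $\mathcal R\lessapprox R_{\rm stat}$.*

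*Proof.* The two terms in the minimum defining $R_{\rm poly}$ cross at $\gamma_*=(4\beta-3)/(4\beta+1)$.

For $\gamma\le\gamma_*$, Theorem 3.3 with $1/h=\min\{W,N^{1/(2\beta)}\}$ gives $\mathcal R\lessapprox N^{-1}+D^{-2\beta}$. For $\gamma>\gamma_*$, use the spectral estimator with $1/h=(N\sqrt D)^{1/(2\beta+1)}\ge D$. This proves the first claim.

For $\gamma\le1-1/\beta$, both rates are of order $N^{-1}$. For larger $\gamma$, use the exhaustive estimator with $1/h=(ND)^{1/(2\beta+1)}\ge D$. In both applications of Theorem 3.2 we have $D\le N^{1/4}$. ∎

## 5. Limits of Efficient Computation

Call positive integers $(Q,V,\kappa)$ *admissible* if, with $\Omega=3\ell Q\lceil D\rceil$,
$$V\le D,\qquad\kappa\le QV,\qquad\kappa^5\le J,\qquad QV^2\le J,\qquad\kappa\,\Omega^{2\beta}\le N.\tag{4}$$
For unknown sets $S_1,\dots,S_Q\subseteq\{1,\dots,V\}$ with $\sum_q|S_q|\le\kappa$, consider independent observations
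$$\xi_{qjk}\sim\mathcal N\big(\ell^{-1}\mathbf 1\{j,k\in S_q\},\,1\big),\qquad q\le Q,\quad j,k\le V.\tag{5}$$
The next result, proved in Appendix B, uses a density estimator to locate these sets.

**Proposition 5.1.** *Let $\gamma>1-1/\beta$, let $(Q,V,\kappa)$ be admissible, and let $\hat f$ be any estimator, using any $M$. There is a randomized procedure that takes (5) as input and returns sets $\hat S_q$ such that*
$$\sum_q|\hat S_q\triangle S_q|\le\ell^9N\mathcal R(\hat f)$$
*with probability $1-o(1)$, uniformly in $S_1,\dots,S_Q$. It runs in polynomial time if $\hat f$ does.*

The case $V=1$ identifies the minimax rate.

**Corollary 5.2.** *For every $\gamma\in(0,1)$, every $M$ and every estimator, $R_{\rm stat}\lessapprox\mathcal R(\hat f)$.*

*Proof.* The bound $\mathcal R\gtrsim1/N$ follows from Le Cam's two-point argument. Use the design of Proposition 3.4, standard normal errors, and intercepts $0$ and $N^{-1/2}$.

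For $\gamma>1-1/\beta$, take $V=1$ and $\kappa=Q=\lfloor(N/(6\ell D)^{2\beta})^{1/(2\beta+1)}\rfloor$. Then $Q^5\le N/D^2=J$, and (4) holds. Let the $S_q$ independently equal $\emptyset$ or $\{1\}$ with equal probabilities.

Any procedure based on (5) makes on average at least $Q\Phi(-1/(2\ell))\ge Q/3$ errors, where $\Phi$ is the standard normal distribution function. Hence $Q/3\le\ell^9N\mathcal R(\hat f)+o(Q)$. The claim follows because $R_{\rm stat}\lessapprox Q/N$. ∎

Let $\mathcal G(\nu,k)$ be the random graph on $\nu$ vertices with edge probability $\frac12$ and a clique planted on a uniformly chosen set of $k$ vertices.

**Planted clique conjecture.** *For no $\zeta\in(0,\frac12)$ does a randomized polynomial-time algorithm recover the clique in $\mathcal G(\nu,\lfloor\nu^{1/2-\zeta}\rfloor)$ with probability tending to one.*

This search form is implied by the usual detection form [15, Conjecture 3.1]. The following lemma combines devices from [13–15]. We include the proof for completeness.

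**Lemma 5.3.** *Let $V=3\nu$ with $N^c\le V\le N$. In polynomial time, $\mathcal G(\nu,k)$ can be mapped to a $V\times V$ matrix, with its vertices injected into the index set, so that the following holds. Up to negligible total variation, the image $S$ of the clique is a uniform $k$-set, and given $S$ the matrix has law (5) with $Q=1$.*

*Proof.* Choose a uniform subset $\mathcal U\subseteq\{1,\dots,V\}$ of size $k+\mathrm{Bin}(V-k,\frac12)$. W.o.p. $|\mathcal U|\ge\nu$, and we inject the vertices uniformly into $\mathcal U$. Put the bit $\mathbf 1\{j\in\mathcal U\}$ in position $(j,j)$. Above the diagonal, copy the adjacency bits where they are defined and use fair coins elsewhere. Up to negligible total variation, $S$ is uniform, the bits within $S\times S$ equal one, and all other bits are independent and fair.

Let $P'$ be $\mathcal N(\sqrt2/\ell,1)$ conditioned on $(-\infty,\ell/4]$. The conditioning has a negligible effect, and $P'\le2\mathcal N(0,1)$ as measures. By rejection sampling, replace each one by a draw from $P'$ and each zero by a draw from $2\mathcal N(0,1)-P'$. A fair bit then becomes a standard normal variable.

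Finally, replace each value $w$ by the pair $(w\pm Z)/\sqrt2$, with a fresh standard normal $Z$. For a normal $w$ of unit variance, these are independent with unit variance and mean $Ew/\sqrt2$. Place them in the two transposed positions, keeping only one on the diagonal. ∎

We can now prove the main result.

**Theorem 5.4.** *Let $\gamma>1-1/\beta$ and $\epsilon>0$. Suppose that a polynomial-time estimator, using any number of additional covariate observations, satisfies $\mathcal R(\hat f)\le N^{-\epsilon}R_{\rm poly}$ for all large $N$. Then the planted clique conjecture is false.*

*Proof.* Put
$$d=\frac{1-\gamma}2,\qquad x=\max\Big\{d,\frac{1+d/2}{2\beta+1}\Big\},\qquad v=2\big(1+d-(2\beta+1)x\big).$$
Then $D\asymp N^d$, $R_{\rm poly}\asymp N^{-2\beta x}$, and $v=\min\{d,2(1-2\beta d)\}>0$. Choose a rational $\zeta\in(0,\frac12)$ with $v\zeta<\epsilon$. Given a graph from $\mathcal G(\nu,k)$ with $k=\lfloor\nu^{1/2-\zeta}\rfloor$, set
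$$V=3\nu,\qquad N=\lceil V^{1/v}\rceil,\qquad Q=\lfloor N^{x-d}\rfloor,\qquad\kappa=Qk\asymp N^{1-2\beta x-v\zeta}.$$

We check (4). Clearly $V\le N^d\le D$ and $\kappa\le QV$. Since $\beta\ge2$,
$$1-2\beta x\le\frac{1-\beta d}{2\beta+1}\le\frac\gamma5.$$
Thus $\kappa^5=o(J)$ and $QV^2\le(Q\sqrt V)^4\lesssim N^{4\gamma/5}=o(J)$. Also $\Omega\asymp\ell N^x$, so $\kappa\Omega^{2\beta}=o(N)$.

Apply Lemma 5.3 to the graph, and place the resulting matrix at a uniformly chosen position $q_*\le Q$. Generate the other $Q-1$ matrices from (5) with independent uniform $k$-sets. By Proposition 5.1, with probability $1-o(1)$ the total number of errors is at most
$$O(\ell^9N^{1-2\beta x-\epsilon})=o(Qk).$$
Up to negligible total variation, $q_*$ is independent of the array and its sets. Markov's inequality then gives $|\hat S_{q_*}\triangle S_{q_*}|\le k/10$ with probability $1-o(1)$.

Pull $\hat S_{q_*}$ back to the graph. Each clique vertex has at least $0.9k-1$ neighbours in this set. By Hoeffding's inequality, w.o.p. every other vertex has at most $0.6k$ neighbours in the clique, and hence at most $0.7k$ in this set. Selecting the vertices with at least $0.8k$ such neighbours recovers the clique. All steps take time polynomial in $\nu$. ∎

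Theorem 4.1, Corollary 5.2 and Theorem 5.4 together answer the question in the introduction.

**Corollary 5.5.** *Assume the planted clique conjecture. For every $\gamma\in(0,1)$ and every $M$, the optimal polynomial-time exponent of the MISE is that of $R_{\rm poly}$. It equals the minimax exponent if and only if $\gamma\le1-1/\beta$.*

## 6. Concluding remarks

Up to $J=N^{1-1/\beta}$ covariates, a corrected convolution estimator is fast and has the parametric rate, apart from logarithms. With more covariates, the data contain information about the response density that no polynomial-time method can extract, unless the planted clique conjecture fails.

The hard models are ordinary analysis of covariance models, with one balanced factor, one uniform covariate and nearly Gaussian errors. Their covariate distribution is known, which is why additional covariate observations cannot close the gap.

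Our results concern worst-case risk, the bandwidths depend on $\beta$, and the logarithmic factors have not been optimized. We do not know whether the gap persists for narrower design classes, such as covariates with independent coordinates.

## Appendix A

We use the matrix Chernoff inequalities [19, Theorem 1.1]. Let $\mathbf S$ be a sum of independent positive semidefinite $a\times a$ matrices, each of norm at most $b$, and suppose $\mu_-I\preceq E\mathbf S\preceq\mu_+I$. Then, for $t\ge\mu_+$,
$$P\big(\lambda_{\min}(\mathbf S)\le\mu_-/2\big)\le ae^{-\mu_-/(8b)},\qquad P\big(\|\mathbf S\|\ge t\big)\le a(e\mu_+/t)^{t/b}.$$

**Lemma A.1.** *Let $\hat m$ be the OLS fit on $n\ge N/(3\ell)$ complete cases, and put $\Delta=\hat m-m$. W.o.p., $\mathbf S=\sum X_iX_i^T\succeq n\Sigma/2$. Conditionally on such covariates, for almost every $x$, every $p\ge1$ and every square-integrable $F$,*
$$\|W\Delta(x)\|_{L^p}\lesssim p\ell^{-3},\qquad E|E_X[F\Delta]|^2\lesssim n^{-1}E_X|F|^2.\tag{A.1}$$

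*Proof.* The first claim is the Chernoff bound for $\Sigma^{-1/2}\mathbf S\Sigma^{-1/2}$, with $b=BJ$.

Write $\Delta(x)=\sum_iw_i(x)\varepsilon_i$, where $w_i(x)=x^T\mathbf S^{-1}X_i$. Then $\sum_iw_i(x)^2=x^T\mathbf S^{-1}x\lesssim\ell/D^2$. Bernstein's inequality for subexponential variables gives $\|\Delta(x)\|_{L^p}\lesssim p\sqrt\ell/D$.

Finally, with $u=E_X[FX]$,
$$\sum_i|E_X[Fw_i]|^2=u^*\mathbf S^{-1}u\le\frac2nu^*\Sigma^{-1}u\le\frac2nE_X|F|^2,$$
by Bessel's inequality. ∎

**Lemma A.2.** *Let $Z$ be $m$ or $\varepsilon$, and let the sums run over $|t_j|\le N$. Then*
$$E\Big|\sum_jp_je^{\mathrm it_jZ}\Big|^2\lesssim\ell^2\sum_j|p_j|^2,\qquad\sum_j\Big(|\varphi_m(t_j)|^2+(1+t_j^2)|\varphi_\varepsilon(t_j)|^2\Big)\lesssim\ell^2.$$

*Proof.* The exponentials are orthogonal on $[-T,T]$, the density of $Z$ is bounded, and $P(|Z|>T-1)$ is negligible. This gives the first bound. By duality it also gives $\sum_j|\varphi_Z(t_j)|^2\lesssim\ell^2$.

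Multiply $f_\varepsilon$ by the trapezoidal function that equals one on $[1-T,T-1]$ and vanishes outside $[-T,T]$. This changes its Fourier transform negligibly, and the derivative of the product is bounded in $L^2$. Parseval's identity for that derivative bounds the remaining sum. ∎

**Lemma A.3.** *The estimator (2) satisfies*
$$\|\hat f-f_Y\|_2^2\lesssim h^{2\beta}+\sum_{0<t_j\le1/h}|z_j-\varphi_Y(t_j)|^2.$$

*Proof.* Let $f_h$ have Fourier transform $\chi(ht)\varphi_Y(t)$. By (D), $\|f_h-f_Y\|_2^2\lesssim h^{2\beta}$. Since $f_h$ is the convolution of $f_Y$ with a rescaled Schwartz function, for every $p$,
$$|f_h(y)|\le C_ph^{-1}\big(P(|Y|>|y|/2)+(h/|y|)^p\big).$$
By Poisson summation, (2) with $z_j=\varphi_Y(t_j)$ equals $\mathbf 1\{|y|\le T\}\sum_kf_h(y+2Tk)$. The displayed bound shows that this differs negligibly from $f_h$ in $L^2$. Parseval's identity accounts for the errors in the $z_j$. ∎

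## Appendix B

We prove Proposition 5.1. The hidden sets are encoded as oscillations in the error density and in the distribution of $J$ group effects. We simulate the resulting regression from (5), without knowing the sets, and then read them from $\hat f$.

Note that (4) implies $\kappa\le\Omega\le N^{1/4}$. Let $g$ be the standard normal density, and put
$$n=\lceil2D^2\rceil,\qquad\rho=\kappa^2/J,\qquad\delta=\frac1{2\ell\sqrt\kappa},\qquad\eta=\frac{\sqrt{2/\pi}}{\delta\ell^3\sqrt N}.$$

**Step 1: the encoding.** Define
$$\omega_{qj}=\ell(2q\lceil D\rceil+j),\qquad c_{qj}(z)=\cos(\omega_{qj}z)-e^{-\omega_{qj}^2/2}.$$
The frequencies are integers in $[\ell D,\Omega]$. Any two differ by at least $\ell$, and by at least $\ell D$ if their indices $q$ differ. Under $g$, the functions $c_{qj}$ are centred, and their Gram matrix is $I/2$ up to negligible entries.

Draw independent uniform signs $\sigma_{qj}$, and set
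$$\theta_{qj}=\sigma_{qj}\mathbf 1\{j\in S_q\},\qquad p=\sum_{q,j}\theta_{qj}c_{qj}.$$
The function $p$ is even, $2\pi$-periodic and $\kappa\Omega$-Lipschitz. As in the classical Salem–Zygmund argument, Hoeffding's inequality on a grid of mesh $1/N$ gives $\|p\|_\infty\le\ell\sqrt\kappa$ w.o.p. Condition on such signs. Then
$$|\delta p|\le\tfrac12,\qquad|\eta p|\le\kappa/\sqrt N,\qquad n\|\eta p\|_\infty^2\le3\rho=o(1).$$

Let $P_\theta$ be the law of $y=(a+\varepsilon_1,\dots,a+\varepsilon_n)$, where the variables are independent, $a$ has density $g(1+\delta p)$, and each $\varepsilon_i$ has density $g(1+\eta p)$. Let $P_0$ be the corresponding law with $p=0$.

**Step 2: linearizing the likelihood.** The likelihood ratio is
$$\mathcal L(y)=\frac{dP_\theta}{dP_0}(y)=E_0\Big[(1+\delta p(a))\prod_{i=1}^n(1+\eta p(\varepsilon_i))\,\Big|\,y\Big].$$
Define
$$\psi_{qjk}(y)=E_0\Big[c_{qj}(a)\sum_{i=1}^nc_{qk}(y_i-a)\,\Big|\,y\Big],\qquad s(y)=\delta\eta\sum_{q,j,k}\theta_{qj}\theta_{qk}\psi_{qjk}(y).$$
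Under $P_0$, the law of $a$ given $y$ is normal with mean $\sum_iy_i/(n+1)$ and variance $1/(n+1)$. So $\psi_{qjk}$ has a closed form that does not involve the hidden sets. Moreover,
$$|E_0[e^{\mathrm i\omega a}\mid y]|\le e^{-\ell^2/8}\qquad\text{for }|\omega|\ge\ell D.\tag{B.1}$$

Write $\prod_i(1+\eta p(\varepsilon_i))=1+\eta\sum_ip(\varepsilon_i)+r$. With $u=\eta^2E_0p(\varepsilon_1)^2$, orthogonality gives
$$E_0r^2=(1+u)^n-1-nu\lesssim\rho^2.$$
By (B.1), the conditional expectations of $p(a)$, of $p(y_i-a)$, and of $c_{qj}(a)c_{q'k}(y_i-a)$ for $q\ne q'$ are negligible, uniformly in $y$.

The terms left in the expansion are $1$, $s$ and $E_0[(1+\delta p(a))r\mid y]$. Also, $s$ differs negligibly from $E_0[\delta p(a)\sum_i\eta p(\varepsilon_i)\mid y]$. Jensen's inequality and the fourth-moment bound for a sum of bounded, centred, independent variables now give
$$\|\mathcal L-1-s\|_{L^2(P_0)}\lesssim\rho,\qquad E_0s^4\lesssim\rho^2.\tag{B.2}$$

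**Step 3: sampling from $P_\theta$ without knowing $\theta$.** Draw $4J$ independent candidates $y^{(1)},\dots,y^{(4J)}$ from $P_0$. Let $\Psi$ be the $4J\times QV^2$ matrix with rows $\psi(y^{(i)})$, and put $\Lambda=\ell^2\sqrt N$. We claim that $\|\Psi\|\le\Lambda/2$ w.o.p.

For any real array $w$, Jensen's inequality and the Gram matrix bound give
$$E_0\langle w,\psi\rangle^2\le nE_0\Big(\sum_{q,j,k}w_{qjk}c_{qj}(a)c_{qk}(\varepsilon_1)\Big)^2\le n|w|^2.$$
Jensen's inequality and Hoeffding's lemma give $E_0e^{t\psi_{qjk}}\le e^{Cnt^2}$. Hence, w.o.p., every row satisfies $|\psi|^2\le QV^2\ell^2n\le3\ell^2N$. Replace rows that violate this bound by zero. The upper Chernoff inequality, with $\mu_+=12N$, $b=3\ell^2N$ and $t=\Lambda^2/4$, proves the claim.

The procedure stops if $\|\Psi\|>\Lambda$. Otherwise it sets $\xi'_{qjk}=\sigma_{qj}\sigma_{qk}\xi_{qjk}$, draws an independent standard normal vector $Z$, and computes
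$$Z'=\Lambda^{-1}\Psi\xi'+(I-\Lambda^{-2}\Psi\Psi^T)^{1/2}Z.$$
Given the candidates, the coordinates $Z_i'$ are independent normal variables with unit variance and mean
$$\frac{s(y^{(i)})}{\ell\Lambda\delta\eta}=\sqrt{\pi/2}\;s(y^{(i)}).$$
Accept candidate $i$ when $Z_i'>0$.

For the analysis, give $Z'$ this same conditional law on the negligible event that the procedure stops. The pairs $(y^{(i)},Z_i')$ are then i.i.d. Since $2\Phi(\sqrt{\pi/2}\,s)=1+s+O(s^2)$ and $E_0\mathcal L=1$, (B.2) shows that the acceptance probability is $\frac12+O(\rho)$. Thus w.o.p. at least $J$ candidates are accepted.

The first $J$ accepted candidates are i.i.d. Their density $\mathcal L'$ with respect to $P_0$ is proportional to $\Phi(\sqrt{\pi/2}\,s)$, and (B.2) gives $\|\mathcal L'-\mathcal L\|_2\lesssim\rho$. On $\{|s|\le1\}$, $\mathcal L'$ is bounded away from zero. Therefore
$$E_0\big(\sqrt{\mathcal L'}-\sqrt{\mathcal L}\big)^2\lesssim\|\mathcal L'-\mathcal L\|_2^2+\|\mathcal L'-\mathcal L\|_2\,P_0(|s|>1)^{1/2}\lesssim\rho^2.$$
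Squared Hellinger distance is subadditive over products. The $J$ accepted vectors are consequently within total variation $O(\rho\sqrt J)=O(J^{-1/10})$ of $P_\theta^{\otimes J}$. From now on we may treat them as exact draws, with latent effects $a_1,\dots,a_J$.

**Step 4: the regression data.** Let $\Gamma$ be uniform on $\{1,\dots,J\}$, and let $U$ be independent and uniform on $[-1,1]$. Put
$$X=(1,\mathbf 1\{\Gamma=2\},\dots,\mathbf 1\{\Gamma=J\},U)^T.$$
Generate $N$ copies of $X$, and as many additional copies as the estimator reads. For $i\le N$, let $Y_i$ be $U_i/\Omega$ plus the next unused coordinate of the $\Gamma_i$-th accepted vector. Each group has expected size $D^2$, so w.o.p. no vector is exhausted.

Given $a_1,\dots,a_J$, these data are, up to negligible total variation, a sample from the linear model
$$Y=a_\Gamma+U/\Omega+\varepsilon,\qquad f_\varepsilon=g(1+\eta p).$$
We check that this model lies in $\mathcal P$ with probability $1-o(1)$.

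*(A)* The error density is even and at most $2g$. The bound on $Ee^{|m|/B}$ follows from Chebyshev's inequality for $J^{-1}\sum_ie^{(|a_i|+1)/B}$, since the $a_i$ have density at most $2g$.

*(B)* We have $X^T\Sigma^{-1}X=J+3U^2$, and the eigenvalues of $\Sigma$ lie between $cJ^{-2}$ and $3$.

*(C)* The sines at the frequencies $\omega_{qj}$ also have Gram matrix close to $I/2$ under $g$. Hence
$$\|f_\varepsilon'\|_2\lesssim1+\eta\Omega\sqrt\kappa\lesssim1+\kappa\Omega/\sqrt N\lesssim1.$$
The density of $m$ at $z$ is $\Omega/2$ times the fraction of the $a_i$ within $1/\Omega$ of $z$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it is w.o.p. uniformly $O(1+\Omega\ell/\sqrt J)$. This is bounded, because $\Omega\le N^{1/4}$ and $\gamma>\frac12$.

*(D)* Let $b(t)=J^{-1}\sum_ie^{\mathrm ita_i}$, and let $\tilde p$ be the Fourier transform of $gp$:
$$\tilde p(t)=\sum_{q,j}\theta_{qj}\Big(\tfrac12e^{-(t-\omega_{qj})^2/2}+\tfrac12e^{-(t+\omega_{qj})^2/2}-e^{-(t^2+\omega_{qj}^2)/2}\Big).$$
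Then $|\tilde p|\lesssim1$, $\int|t|^{2\beta}\tilde p^2\lesssim\kappa\Omega^{2\beta}\le N$, and
$$\varphi_Y(t)=b(t)\,\frac{\sin(t/\Omega)}{t/\Omega}\,\big(e^{-t^2/2}+\eta\tilde p(t)\big).\tag{B.3}$$
Since $Eb=e^{-t^2/2}+\delta\tilde p$ and $1/J\le\delta^2$, we have $E|b|^2\lesssim e^{-t^2}+\delta^2$. Now
$$\int|t|^{2\beta}|\varphi_Y|^2\le2\int|t|^{2\beta}e^{-t^2}+2\eta^2\int|t|^{2\beta}\tilde p^2|b|^2.$$
The last term has expectation $O(\eta^2+\delta^2\eta^2N)=o(1)$, which proves (D).

**Step 5: decoding.** At $t=\omega_{qj}$, the difference $\tilde p(t)-\theta_{qj}/2$ is negligible. By Hoeffding's inequality, w.o.p.
$$|b(\omega_{qj})-\delta\theta_{qj}/2|\le\ell/\sqrt J=o(\delta)\qquad\text{for all }q,j.$$
Since $\sin1>0.84$, (B.3) shows that $\operatorname{Re}\varphi_Y(\omega_{qj})\ge\delta\eta/5$ for $j\in S_q$, and that it is negligible otherwise. Run the estimator on the simulated data, and return
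$$\hat S_q=\Big\{j:\int_{-T}^T\hat f(y)\cos(\omega_{qj}y)\,dy>\frac{\delta\eta}{10}\Big\}.$$

Because $P(|Y|>T)$ is negligible, each misclassified index satisfies
$$\Big|\int_{-T}^T(\hat f-f_Y)(y)\cos(\omega_{qj}y)\,dy\Big|\ge\frac{\delta\eta}{11}.$$
These cosines are orthogonal on $[-T,T]$, with squared norm $T$. Bessel's inequality gives
$$\sum_q|\hat S_q\triangle S_q|\le\frac{121\,T}{(\delta\eta)^2}\|\hat f-f_Y\|_2^2\lesssim\ell^8N\|\hat f-f_Y\|_2^2.$$
Conditionally on a model in $\mathcal P$, Markov's inequality bounds this by $\ell^9N\mathcal R(\hat f)$ with probability $1-O(1/\ell)$.

The procedure uses only $\xi$, its own random choices and the known parameters. Apart from running $\hat f$, it takes polynomially many operations.

Finite precision is handled as in [13]. Rounding the simulated data and testing the signs of the $Z_i'$ compare variables of bounded density with fixed thresholds. The test on $\|\Psi\|$ holds w.o.p. with a factor of two to spare, and the decoding bound tolerates an error of $1/N$ in each integral. Working with sufficiently many digits, polynomial in $N$, therefore increases the failure probability by only $o(1)$. ∎
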